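# Optimal order-preserving smoothing of the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among probability kernels, the uniform kernel minimizes the asymptotic mean integrated squared error, weighted by $dF$, of the kernel distribution function estimator. We study the much larger class of estimators, linear or not, that respect the stochastic order of the data. Smoothing on the quantile scale of the Epanechnikov law, with a compactly supported symmetric kernel and a non-random bandwidth of order $n^{-1/3}$, strictly improves the second-order term at every Lipschitz density. With the uniform kernel the resulting efficiency exceeds one. This estimator is second-order minimax among all order-preserving estimators over the class $\int f^2\ge r$, $\int (f')^2f\le L$, as auxiliary bounds on $f'$ tend to infinity, and we find the exact constant. We also show that no order-preserving estimator improves the order $n^{-4/3}$ of the second-order term throughout a certain three-parameter model.

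*Key words:* Information inequality, Kernel distribution function estimator, Kernel efficiency, Second-order minimaxity, Stochastic order.

## 1. Introduction

Let $F_n$ be the empirical distribution function (df) of a sample $X_1,\dots,X_n$ from a df $F$ with density $f$. For a symmetric probability density $k$ with df $K$, the kernel estimator of $F$ is

$$\widehat F_h(x;K)=\int F_n(x-hz)k(z)\,dz. \tag{1}$$

With a good bandwidth its mean integrated squared error (MISE) is below that of $F_n$ by a term of order $n^{-4/3}$ (Azzalini, 1981). This term is largest for the uniform kernel (Swanepoel, 1988; Jones, 1990). Janssen, Swanepoel and Veraverbeke (2020) showed that smoothing (1) once more can raise its efficiency. Their estimator is again of the form (1), so it cannot pass the uniform kernel. We ask how far further smoothing can go when the steps need not be convolutions, or even linear.

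Call an estimator $T(x)=T(x;X_1,\dots,X_n)$ *order-preserving* if it is measurable and nonincreasing in each $X_i$. Moving an observation to the right then never raises the estimate of $\Pr(X\le x)$. We write $\mathcal T_n$ for this class.

The class contains $F_n$. It is closed under every operation that preserves inequalities between functions, such as positive kernels, Bernstein operators, running medians, concave majorants, and positive smoothing of the quantile function. These may be composed any number of times, with any non-random tuning. Data-driven bandwidths and kernels with negative values generally lead outside $\mathcal T_n$.

For a df $P$ on $[-1,1]$ we introduce

$$\widehat F^P_h(x;K)=P\left(\int P^{-1}\{F_n(x-hz)\}\,k(z)\,dz\right). \tag{2}$$

Thus $F_n$ is drawn on the probability paper of $P$, smoothed, and read back. The result is a continuous df and belongs to $\mathcal T_n$. Uniform $P$ gives (1). The important choice is the Epanechnikov law,

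$$P_E(t)=\tfrac14(2+3t-t^3),\qquad P_E^{-1}(u)=2\sin\{\tfrac13\arcsin(2u-1)\}.$$

We prove three asymptotic results for the MISE weighted by $dF$. In the first, $k$ has compact support, $P$ is regular, and $h$ is a constant multiple of $n^{-1/3}$.

1. To second order, (2) is at least as good as (1) at every Lipschitz density if and only if $P$ has a concave density. For $P_E$ the improvement is always strict (Theorem 1).
2. Consider the class $\int f^2\ge r$, $\int(f')^2f\le L$, where $L>\frac{125}{36}r^4$, with auxiliary bounds on $f'$ that are finally sent to infinity. The largest reduction in MISE that an order-preserving estimator can guarantee is asymptotically
$$\frac{3^{1/3}}{4}\,\frac{r^{4/3}}{(L-\frac{125}{36}r^4)^{1/3}}\;n^{-4/3}.$$
It is attained by (2) with $P_E$ and the uniform kernel (Theorem 2).
3. In a fixed three-parameter model, no order-preserving estimator achieves a reduction of larger order than $n^{-4/3}$ throughout an open set of parameters (Theorem 3).

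The closest minimax theory is that of Golubev and Levit (1996), who treat unrestricted estimators over smoothness classes. Without the order restriction, extra smoothness gives better second-order rates; see also Swanepoel and Van Graan (2005), Berg and Politis (2009) and Chacón et al. (2014). For particular positive linear smoothers the order $n^{-4/3}$ has been found case by case (Leblanc, 2012; Lafaye de Micheaux and Ouimet, 2020). We know of no published bound for the whole class $\mathcal T_n$.

Several ideas are borrowed. The effect of a link function on smoothing bias is familiar in regression (Fan et al., 1995). Concavity plays a role like that of superharmonicity in Stein (1981). Our lower bound adds a sign constraint to the information inequality method (Hodges and Lehmann, 1951; Gill and Levit, 1995), with a prior in the spirit of Pinsker (1980). Theorem 3 has deterministic precedents for positive operators (Korovkin, 1960) and monotone difference schemes (Harten et al., 1976).

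## 2. Preliminaries

Put $w(u)=u(1-u)$. The results on (2) use the following conditions.

**(F)** The density $f$ is Lipschitz on $\mathbb R$.

**(K)** The probability density $k$ is symmetric and vanishes outside $[-1,1]$.

**(P)** The density $p$ of $P$ is positive and twice continuously differentiable on $(-1,1)$. For some constant $C$, $|p'|/p^2\le C/w(P)$ and $|p''|/p^3\le C/w(P)^2$ on that interval.

**(h)** $h=an^{-1/3}$ for a constant $a>0$.

Condition (P) holds for the uniform law. It also holds for $P_E$, whose density $p_E(t)=\frac34(1-t^2)$ satisfies $p_E^2\asymp w(P_E)$.

Let $MISE(T,F)=E\int\{T(x)-F(x)\}^2dF(x)$. Since $MISE(F_n,F)=1/(6n)$, we measure an estimator by its *gain*

$$\mathcal G_n(T,F)=n^{4/3}\left\{\frac1{6n}-MISE(T,F)\right\}.$$

As in Janssen et al. (2020), write

$$R(f)=\int f^2,\quad D(f)=\int (f')^2\,dF,\quad I(K)=\tfrac12\int K(1-K),\quad \mu_2(k)=\int z^2k(z)\,dz.$$

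The uniform df $K_U$ on $[-1,1]$ has $I(K_U)=1/6$ and second moment $1/3$.

If $|f'|\le B$, then $F(x)$ and $1-F(x)$ are both at least $f(x)^2/(2B)$. Hence

$$f^2\le 4B\,w(F). \tag{3}$$

Define

$$\rho(u)=-\frac{p'}{p^2}\{P^{-1}(u)\},\qquad D_P(f)=\int\{f'+\rho(F)f^2\}^2\,dF.$$

By (P), $|\rho|\le C/w$ and $|\rho'|\le C/w^2$, after enlarging $C$. By (3), $\rho(F)f^2$ is bounded. We set it to zero where $F\in\{0,1\}$.

Two lemmas are needed, both proved in the Appendix. The first gives the asymptotic MISE (AMISE) of (2).

**Lemma 1.** *Under (F), (K), (P) and (h),*

$$\mathcal G_n(\widehat F_h^P(\cdot;K),F)=2aI(K)R(f)-\tfrac14a^4\mu_2^2(k)D_P(f)+o(1). \tag{4}$$

*For each $B$, the inequality "$\ge$" in (4) holds uniformly over such $f$ with $\|f'\|_\infty\le B$ and $\|f'\|_1\le B$.*

The second applies to every order-preserving estimator. Take $e_1,\dots,e_N\in C^\infty[0,1]$ with $e_1(v)=1$ and $e_2(v)=v$, and put

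$$G_\theta(v)=v+w(v)\sum_{j=1}^N\theta_je_j(v). \tag{5}$$

**Lemma 2.** *Let $\pi$ be a compactly supported $C^1$ probability density on $\mathbb R^N$ with finite information matrix $\mathcal I=\int\nabla\pi\nabla\pi^{\top}/\pi$. Suppose that $0<G_\theta'\le M$ on $[0,1]$ for all $\theta$ in its support. Let $\gamma:[0,1]\to\mathbb R^N$ be continuous. Suppose that, for some $\kappa>0$ and all $u,v\in[0,1]$, the functions $\Omega_u=\sum_j\gamma_j(u)e_j$ satisfy*

$$\Omega_u(u)=0,\qquad \Omega_u''(u)\ge2,\qquad \Omega_u(v)\ge\kappa(v-u)^2. \tag{6}$$

*Put $J(u)=\gamma(u)^\top\mathcal I\gamma(u)$. Then, for every continuous df $F_0$,*

$$\limsup_{n\to\infty}\ \sup_{T\in\mathcal T_n}\int\mathcal G_n(T,G_\theta\circ F_0)\,\pi(\theta)\,d\theta\le\frac{M^3}4\int_0^1\left\{\frac{3J(u)}{4w(u)^2}\right\}^{1/3}du<\infty.$$

## 3. AMISE comparison with kernel estimators

By (4), the estimators (1) and (2) have the same variance term. For every kernel and every $a$, their comparison reduces to that of $D(f)$ and $D_P(f)$.

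**Theorem 1.** *Under (F) and (P),*

$$D_P(f)=D(f)+\frac12\int\frac{p''}{p^3}\{P^{-1}(F)\}\,f^4\,dF. \tag{7}$$

*Consequently $D_P(f)\le D(f)$ for all $f$ satisfying (F) if and only if $p$ is concave on $(-1,1)$. For the Epanechnikov law,*

$$D_{P_E}(f)\le D(f)-\frac{125}{36}R(f)^4. \tag{8}$$

*Proof.* Expanding the square gives

$$D_P(f)-D(f)=\tfrac12\int (f^4)'\rho(F)\,dx+\int\rho(F)^2f^4\,dF.$$

Integrate the first term by parts over the interval $\{0<F<1\}$. The boundary terms vanish, since $f^4\rho(F)=O(w(F))$ by (3). Also $\rho'(F)f^4$ is bounded. Thus

$$D_P(f)-D(f)=\int(\rho^2-\tfrac12\rho')(F)\,f^4\,dF.$$

Differentiation shows that $\rho^2-\frac12\rho'=\{p''/(2p^3)\}\circ P^{-1}$, which proves (7).

Concavity of $p$ is clearly sufficient. Conversely, suppose $p''(t_0)>0$. Take a smooth $\chi\ge0$, not identically zero, supported in a neighbourhood of $P(t_0)$ on which $p''\circ P^{-1}>0$. The solution of $F'=w(F)+\lambda\chi(F)$ with $F(0)=\frac12$ is a df satisfying (F). For this $F$ the integral in (7) tends to $+\infty$ as $\lambda\to\infty$.

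Finally, let $\varphi_E=p_E\circ P_E^{-1}$, so that $\int_0^1\varphi_E=R(p_E)=3/5$. Since $p_E''=-3/2$, (7) and Hölder's inequality give

$$D(f)-D_{P_E}(f)=\frac34\int\frac{f^4}{\varphi_E(F)^3}\,dF\ge\frac34\,\frac{(\int f\,dF)^4}{(3/5)^3}=\frac{125}{36}R(f)^4.\qquad∎$$

In particular $D(f)\ge\frac{125}{36}R(f)^4$, which is a case of an inequality of Sz.-Nagy (1941). Equality holds for $p_E$, which has $D(p_E)=9/20$, and for its rescalings.

## 4. Comparison with all order-preserving estimators

The improvement guaranteed by (8) is the largest possible in the minimax sense. For $r>0$ and $L>\frac{125}{36}r^4$, let $\mathcal F(r,L,B)$ be the set of dfs satisfying (F) and

$$R(f)\ge r,\qquad D(f)\le L,\qquad \|f'\|_\infty\le B,\qquad\|f'\|_1\le B.$$

Put

$$L_*=L-\frac{125}{36}r^4,\qquad V(r,L)=\frac{3^{1/3}}4\,r^{4/3}L_*^{-1/3}.$$

**Theorem 2.** *(a) Let $h=\{3r/(nL_*)\}^{1/3}$. For every $B$,*

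$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F(r,L,B)}\mathcal G_n\big(\widehat F^{P_E}_h(\cdot;K_U),F\big)\ge V(r,L).$$

*(b) No order-preserving estimator guarantees more:*

$$\lim_{B\to\infty}\ \limsup_{n\to\infty}\ \sup_{T\in\mathcal T_n}\ \inf_{F\in\mathcal F(r,L,B)}\mathcal G_n(T,F)=V(r,L).$$

*Proof.* (a) By Lemma 1 and (8), the gain is at least $ar/3-a^4L_*/36-o(1)$, uniformly over the class. For $a^3=3r/L_*$ the limit of this bound is $ar/4=V(r,L)$.

(b) The inner expression is nonincreasing in $B$. By (a), only the inequality "$\le$" remains. We apply Lemma 2 to rapidly oscillating perturbations of an Epanechnikov law. Fix $\varepsilon>0$.

*The centre and the amplitude.* Let $F_0$ be a rescaled Epanechnikov df with density $f_0$, such that $R_0=R(f_0)>r$ and

$$L_0=L-D(f_0)=L-\tfrac{125}{36}R_0^4>0.$$

Let $\varphi=f_0\circ F_0^{-1}$, so that $\int_0^1\varphi=R_0$. There is a positive $\chi\in C^\infty[0,1]$ with

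$$\int_0^1(w\chi)^2\varphi^4<L_0,\qquad \int_0^1(w\chi)^{-2/3}<R_0^{4/3}L_0^{-1/3}+\varepsilon. \tag{9}$$

Indeed, $\chi_j=\min(\varphi^{-3/2}/w,\,j)$ is positive and continuous on $[0,1]$. For $\chi_j$ the first integral is at most $R_0$, and the second tends to $R_0$ as $j\to\infty$. Multiply $\chi_j$ by a number slightly below $(L_0/R_0)^{1/2}$ and approximate uniformly by a polynomial.

*The model and the prior.* Fix an integer $q\ge2$ and put $m=q^2$. In (5) use the functions $1,v,v^2,\chi(v)$, with coefficients $\xi\in\mathbb R^4$. Add the functions

$$\chi(v)\frac{\cos j\lambda v}{(j\lambda)^2},\qquad \chi(v)\frac{\sin j\lambda v}{(j\lambda)^2},\qquad j=1,\dots,m,$$

with coefficients $\zeta\in\mathbb R^{2m}$. Thus $\theta=(\xi,\zeta)$.

Let $\xi$ and $\zeta$ be independent. Give $\xi$ a $C^1$ density with finite information, supported in a small ball about zero and not depending on $\lambda$. Give $\zeta$ the density proportional to $(1-|\zeta|^2/2)_+^q$. Then $Y=|\zeta|^2/2$ has the Beta$(m,q+1)$ law. The information matrix of $\zeta$ is the identity multiplied by

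$$\frac{q^2}{m}E\frac{Y}{(1-Y)^2}=\frac{q(m+q)}{q-1}=m\,\frac{q+1}{q-1}. \tag{10}$$

*The prior is carried by the class.* The density $f_\theta$ of $G_\theta\circ F_0$ satisfies

$$R(f_\theta)=\int_0^1(G_\theta')^2\varphi,\qquad D(f_\theta)=\int_0^1\{G_\theta''\varphi^2+G_\theta'\,f_0'(F_0^{-1})\}^2G_\theta'.$$

As $\lambda\to\infty$, uniformly in $v$ and on the support of the prior,

$$G_\theta'=G_{(\xi,0)}'+O(\lambda^{-1}),\qquad G_\theta''(v)=G_{(\xi,0)}''(v)-w(v)\chi(v)Z_\zeta(\lambda v)+O(\lambda^{-1}).$$

Here $Z_\zeta$ is the trigonometric polynomial with coefficients $\zeta$. It has mean zero and mean square $|\zeta|^2/2\le1$. The Riemann–Lebesgue lemma gives, uniformly on the support,

$$D(f_\theta)=D(f_{(\xi,0)})+\tfrac12|\zeta|^2\int_0^1(w\chi)^2\varphi^4G_{(\xi,0)}'+o(1).$$

Choose the ball for $\xi$ small enough, and then $\lambda$ large enough. By (9), on the whole support we have $R(f_\theta)>r$, $D(f_\theta)<L$ and $0<G_\theta'\le1+\varepsilon$. The densities $f_\theta$ have a common compact support and a common Lipschitz bound. So the prior is carried by $\mathcal F(r,L,B)$ for some $B$.

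*The bound.* Take

$$\Omega_u(v)=\frac{2\chi(v)}{m\chi(u)}\sum_{j=1}^m\frac{1-\cos j\lambda(v-u)}{(j\lambda)^2}+\frac{(v-u)^2}{\lambda}.$$

This function satisfies (6) with $\kappa=1/\lambda$. Its $\xi$-coefficients are $O(\lambda^{-1})$. Its $\zeta$-coefficients are the pairs $-2\{m\chi(u)\}^{-1}(\cos j\lambda u,\sin j\lambda u)$, whose squares sum to $4/\{m\chi(u)^2\}$. By (10),

$$J(u)=\frac{4(q+1)}{(q-1)\chi(u)^2}+O(\lambda^{-2}),$$

uniformly in $u$. An infimum over the class is at most an average under the prior. Lemma 2 and (9), with $\lambda\to\infty$, therefore bound the left side of (b) by

$$(1+\varepsilon)^3\,\frac{3^{1/3}}4\left(\frac{q+1}{q-1}\right)^{1/3}\left(R_0^{4/3}L_0^{-1/3}+\varepsilon\right).$$

Let $q\to\infty$, $\varepsilon\downarrow0$ and $R_0\downarrow r$. ∎

The next result shows that the order $n^{-4/3}$ is not caused by limited smoothness of $F$. For a known continuous df $F_0$, consider

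$$F_\theta=F_0+F_0(1-F_0)(\theta_1+\theta_2F_0+\theta_3F_0^2). \tag{11}$$

This is $G_\theta\circ F_0$ with $(e_1,e_2,e_3)=(1,v,v^2)$.

**Theorem 3.** *Let $\Theta\subset\mathbb R^3$ be a nonempty open set on which $\min_vG_\theta'(v)>0$. Then*

$$\limsup_{n\to\infty}\ \sup_{T\in\mathcal T_n}\ \inf_{\theta\in\Theta}\mathcal G_n(T,F_\theta)<\infty.$$

*Moreover, no sequence $T_n\in\mathcal T_n$ has $\mathcal G_n(T_n,F_\theta)\to\infty$ for every $\theta\in\Theta$.*

*Proof.* Apply Lemma 2 with $\Omega_u(v)=(v-u)^2$ and a prior supported in a closed ball in $\Theta$. This gives the first statement.

Suppose a sequence as in the second statement exists. Truncation to $[0,1]$ preserves order and cannot decrease the gain, so we may assume $0\le T_n\le1$. The gain is then continuous in $\theta$. The relatively closed sets $\{\theta:\inf_n\mathcal G_n(T_n,F_\theta)\ge-j\}$, $j=1,2,\dots$, cover $\Theta$. By Baire's theorem one of them contains a ball. For a prior supported in that ball, Fatou's lemma shows that the average gain tends to infinity. This contradicts Lemma 2. ∎

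## 5. Efficiencies greater than one

The supremum over $a$ of the limit in (4) is

$$\frac{3^{1/3}}4\,KE(K)^{4/3}\,\frac{R(f)^{4/3}}{D_P(f)^{1/3}},\qquad KE(K)=\frac{\sqrt{12}\,I(K)}{\mu_2(k)^{1/2}}\le1. \tag{12}$$

Here $KE(K)$ is the usual kernel efficiency. On the same scale, define the efficiency of (2) at $F$ as the $3/4$ power of the ratio of (12) to its value for the ordinary uniform kernel estimator. This equals $KE(K)\{D(f)/D_P(f)\}^{1/4}$, so (8) gives the following.

**Corollary 1.** *For every $f$ satisfying (F), the efficiency of $\widehat F_h^{P_E}(\cdot;K_U)$ is at least*

$$\left\{1-\frac{125R(f)^4}{36D(f)}\right\}^{-1/4}>1. \tag{13}$$

**Example 1.** Table 1 evaluates (13). By comparison, linear re-smoothing never gives an efficiency above one. These are asymptotic values at the best non-random bandwidths.

**Table 1.** The lower bound (13), rounded down.

| Density | $R(f)$ | $D(f)$ | Efficiency at least |
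|---|---|---|---|
| Laplace | $1/4$ | $1/12$ | 1.04 |
| Logistic | $1/6$ | $1/210$ | 1.22 |
| Normal | $1/(2\sqrt\pi)$ | $\sqrt3/(18\pi)$ | 1.37 |
| Biweight | $5/7$ | $75/77$ | 1.93 |
| Epanechnikov | $3/5$ | $9/20$ | $\infty$ |

**Remark 1.** At a density with $R(f)=r$ and $D(f)=L$, an estimator (1) satisfying (K) and (h) has limiting gain at most $\frac14 3^{1/3}r^{4/3}L^{-1/3}$. This is strictly below $V(r,L)$, so these estimators are not minimax in Theorem 2.

**Remark 2.** The barrier in Theorem 3 is due to the order restriction. The density $G_\theta'$ of $F_0(X_i)$ is a cubic. Estimating its Legendre coefficients by sample means, and integrating, gives an unbiased estimator of $F_\theta$. At $\theta=0$ its MISE is

$$\frac1n\left(\frac1{10}+\frac1{42}+\frac1{90}\right)=\frac{17}{126n}<\frac1{6n}.$$

By continuity, this first-order advantage persists near $\theta=0$. No order-preserving estimator retains a fixed positive fraction of it throughout an open set.

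## Appendix

**Proof of Lemma 1.** Suppose $|f'|\le B$. Constants depend only on $a$, $B$, $K$ and $P$. Note that $h^3\asymp n^{-1}$. For fixed $x$ write

$$u=F(x),\quad w=w(u),\quad \bar u=\widehat F_h(x;K),\quad T=\widehat F^P_h(x;K).$$

Put $d=\rho(F)f^2$ and $\widetilde T=\bar u+\frac12h^2\mu_2(k)d(x)$. We first show that

$$MISE(T,F)=MISE(\widetilde T,F)+O(n^{-3/2}). \tag{A.1}$$

By (3), $|F(x-hz)-u|\le C(h\sqrt w+h^2)$ for $|z|\le1$. Both $T$ and $\bar u$ lie between $F_n(x-h)$ and $F_n(x+h)$. Where $w<n^{-1/2}$, the mean squared errors of $T$ and $\widetilde T$ are therefore $O(n^{-1})$. This set has $F$-measure $O(n^{-1/2})$, so it contributes $O(n^{-3/2})$.

Now let $w\ge n^{-1/2}$, so that $h/\sqrt w=O(n^{-1/12})$. By Bernstein's inequality, outside an event of probability $O(e^{-c\sqrt n})$, both values $F_n(x\pm h)$ lie in $[u-w/2,u+w/2]$. On this interval $S=P^{-1}$ satisfies

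$$S''/S'=\rho=O(1/w),\qquad S'''/S'=\rho'+\rho^2=O(1/w^2).$$

In particular $S'$ varies there by a bounded factor.

Put $Y(z)=F_n(x-hz)-\bar u$ and $m_j=\int|Y|^jk$. Since $\int Yk=0$, outside the exceptional event Taylor's formula gives

$$S(T)-S(\bar u)=S'(\bar u)\{\tfrac12\rho(\bar u)m_2+O(m_3/w^2)\}.$$

As $|Y|\le w$, it follows that $|T-\bar u|\le Cm_2/w$. Expand the left side about $\bar u$ as well, and use $m_2^2\le m_4\le wm_3$. This gives

$$T-\bar u=\tfrac12\rho(u)m_2+O\{(m_3+|\bar u-u|m_2)/w^2\}. \tag{A.2}$$

In the next estimates $\|\cdot\|_j$ is the $L^j$ norm of a random variable. Rosenthal's inequality for binomial variables gives, uniformly in $|z|\le1$,

$$\|F_n(x-hz)-F_n(x)+hzf(x)\|_6\le Ch^2,\qquad \|F_n(x)-u\|_6\le C\sqrt{w/n}.$$

Hence $\|Y(z)+hzf(x)\|_6\le Ch^2$. Both $\|Y(z)\|_6$ and $\|\bar u-u\|_6$ are at most $Ch\sqrt w$. The inequalities of Hölder and Minkowski yield

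$$\|m_2-h^2\mu_2(k)f(x)^2\|_2\le Ch^3w^{1/2},\qquad \big\|m_3+|\bar u-u|m_2\big\|_2\le Ch^3w^{3/2}.$$

The difference $T-\widetilde T$ is bounded, so the exceptional event is negligible. Thus (A.2) gives $\|T-\widetilde T\|_2\le Ch^3w^{-1/2}$. Since $\|\widetilde T-u\|_2\le Cn^{-1/2}$, the two mean squared errors differ by at most $C(n^{-3/2}w^{-1/2}+n^{-2}w^{-1})$. Integrating over $\{w\ge n^{-1/2}\}$ proves (A.1).

It remains to treat $\widetilde T$. Let $Z,Z'$ be independent with density $k$. Then

$$n\operatorname{Var}\widetilde T=w(E\bar u)-\tfrac12E|F(x-hZ)-F(x-hZ')|=w(u)-2hI(K)f(x)+O(h^2).$$

By Taylor's formula with integral remainder, there is a probability density $\nu$ on $[-1,1]$, depending only on $k$, such that

$$E\widetilde T-u=\tfrac12h^2\mu_2(k)\,b_h(x),\qquad b_h(x)=\int f'(x-hz)\nu(z)\,dz+d(x).$$

Consequently

$$\mathcal G_n(T,F)=2aI(K)R(f)-\tfrac14a^4\mu_2^2(k)\int b_h^2\,dF+O(n^{-1/6}).$$

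Now $b_h\to f'+d$ boundedly and almost everywhere, which proves (4).

For the uniform statement, note that $|d'|\le Cw(F)^{-1/2}$ almost everywhere on $\{0<F<1\}$. So $d(x-hz)-d(x)=O(n^{-1/12})$ where $w\ge n^{-1/2}$. Jensen's inequality then gives, uniformly,

$$\int b_h^2\,dF\le\iint (f'+d)^2(x-hz)\,f(x)\,\nu(z)\,dx\,dz+o(1)\le D_P(f)+Ch\int|f'|+o(1).\qquad∎$$

**Proof of Lemma 2.**

*Step 1: reduction.* The substitution $x=F_0^{-1}(u)$, applied also to the observations, preserves order and MISE. We may therefore assume that the sample comes from $G_\theta$ on $[0,1]$. By truncation we may assume $0\le T\le1$.

For fixed $u$ put $s=G_\theta(u)$ and $W(\theta)=\pi(\theta)G_\theta'(u)$. The average gain equals $n^{4/3}\int_0^1\Delta(u)\,du$, where

$$\Delta(u)=\int\left[\frac{w(s)}n-E_\theta\{T(u)-s\}^2\right]W(\theta)\,d\theta.$$

By compactness $G_\theta'$ is bounded away from zero, so $w(s)\asymp w(u)$. Thus $\Delta(u)\le Cw(u)/n$, and the set $\{w(u)<n^{-2/11}\}$ contributes at most $O(n^{-15/11})=o(n^{-4/3})$ to $\int\Delta$.

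From now on $w(u)\ge n^{-2/11}$. All estimates are uniform in such $u$, in $T$, and in $\theta$ in the support of $\pi$.

*Step 2: an information inequality with a sign constraint.* Let $c(\theta)$ be a $C^1$ vector field and put $g(v)=w(v)\sum_jc_j(\theta)e_j(v)$. Let $\psi=\psi_\theta$ be bounded, with mean zero under $G_\theta$. Suppose that

$$A(v):=\int_0^v\psi\,dG_\theta\ \ge\ g(v),\qquad 0\le v\le1. \tag{A.3}$$

The function $H(v)=\sum_iE_\theta\{T(u)\mid X_i=v\}$ is bounded and nonincreasing. This is the only use of order preservation. Since $A-g$ vanishes at $0$ and $1$,

$$\int H\,d(A-g)=-\int(A-g)\,dH\ge0.$$

Let $b(\theta)=E_\theta T(u)-s$, which is a polynomial in $\theta$. We obtain

$$\operatorname{Cov}_\theta\Big\{T(u),\sum_i\psi(X_i)\Big\}=\int H\,dA\ge\int H\,dg=c\cdot\nabla E_\theta T(u)=g(u)+c\cdot\nabla b.$$

The variance of $T(u)-n^{-1}\sum_i\psi(X_i)$ is nonnegative, so

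$$E_\theta\{T(u)-s\}^2\ge\frac{2g(u)-\operatorname{Var}_\theta\psi}{n}+\frac2n\,c\cdot\nabla b+b^2.$$

Multiply by $W$, integrate the middle term by parts, and complete the square in $b$. The result is

$$\Delta(u)\le\frac1n\int\{w(s)-2g(u)+\operatorname{Var}_\theta\psi\}W\,d\theta+\frac1{n^2}\int\frac{\{\operatorname{div}(Wc)\}^2}{W}\,d\theta. \tag{A.4}$$

The last integral is over $\{W>0\}$. Elsewhere $W$ and $\nabla W$ both vanish.

*Step 3: choice of $\psi$ and $g$.* The matrix $\mathcal I$ is positive definite and $\gamma(u)\ne0$. Hence $J$ is bounded above and away from zero. Put

$$\tau=\left\{\frac{3J(u)}{4nw(u)^2}\right\}^{1/3},\qquad \eta=\tau\,G_\theta'(u)^2.$$

Then $\tau/w(u)=O(n^{-1/33})$, so $[s-\eta,s+\eta]\subset(0,1)$ for large $n$. Write $t=G_\theta(v)$ and take

$$\psi(v)=K_U\{(s-t)/\eta\}-s.$$

This function has mean zero and variance $w(s)-\eta/3$.

As a function of $t$, its primitive $A$ is concave and vanishes at $0$ and $1$. At $t=s$ it has value $w(s)-\eta/4$ and slope $\frac12-s$. Its second derivative is at least $-1/(2\eta)$. Therefore

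$$A(v)\ge\max\{0,Q(t)\},\qquad Q(t)=w(s)-\frac\eta4+(\tfrac12-s)(t-s)-\frac{(t-s)^2}{4\eta}. \tag{A.5}$$

Write $z=v-u$. Define $\ell(v)=w(v)(\alpha+\beta z)$ by the conditions

$$\ell(u)=w(s)-\eta/4,\qquad \ell'(u)=(\tfrac12-s)G_\theta'(u).$$

Since $\nabla_\theta s=O(w(u))$, both $\alpha$ and $\nabla_\theta\alpha$ are $O(1)$. Both $\beta$ and $\nabla_\theta\beta$ are $O(1/w(u))$. Fix $\delta>0$ and take

$$g(v)=\ell(v)-\frac{1+\delta}{4\tau}\,\frac{w(v)}{w(u)}\,\Omega_u(v).$$

*Step 4: verification of (A.3).* For $0<u<1$, (6) implies $\Omega_u'(u)=0$ and $\Omega_u(v)\ge z^2-C|z|^3$. Also $|w'|\le1$. So there is a constant $\epsilon>0$ such that $|z|\le\epsilon w(u)$ implies

$$(1+\delta)\frac{w(v)}{w(u)}\Omega_u(v)\ge(1+\delta/2)z^2,\qquad (t-s)^2\le(1+\delta/4)G_\theta'(u)^2z^2.$$

Moreover $\ell''=O(1/w(u))$ and $t-s=G_\theta'(u)z+O(z^2)$. For such $z$ and large $n$ it follows that

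$$Q(t)-g(v)\ge z^2\left\{\frac{\delta}{16\tau}-\frac C{w(u)}\right\}\ge0.$$

If $|z|>\epsilon w(u)$, then $|\alpha+\beta z|\le Cz^2/w(u)^2$. By (6), for large $n$,

$$g(v)\le \frac{w(v)z^2}{w(u)}\left\{\frac C{w(u)}-\frac{\kappa}{4\tau}\right\}\le0.$$

With (A.5), these two cases prove (A.3).

*Step 5: evaluation.* Since $g(u)=w(s)-\eta/4$,

$$w(s)-2g(u)+\operatorname{Var}_\theta\psi=\eta/6.$$

The first term of (A.4) is thus at most $M^3\tau/(6n)$.

The vector field belonging to $g$ is

$$c=c_0-\frac{1+\delta}{4\tau w(u)}\gamma(u),\qquad c_0=(\alpha-\beta u,\beta,0,\dots,0).$$

Both $|c_0|$ and $|\operatorname{div}c_0|$ are $O(1/w(u))$, and $\int|\nabla W|^2/W=O(1)$. Furthermore

$$\gamma(u)\cdot\nabla_\theta G_\theta'(u)=(w\Omega_u)'(u)=0,$$

so $\int(\gamma\cdot\nabla W)^2/W\le MJ(u)$. Since $\tau\to0$ uniformly, Minkowski's inequality bounds the second term of (A.4) by

$$\{1+\delta+o(1)\}^2\frac{MJ(u)}{16n^2\tau^2w(u)^2}=\{1+\delta+o(1)\}^2\frac{M\tau}{12n}.$$

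As $M\ge1$, we conclude that

$$\Delta(u)\le\{1+\delta+o(1)\}^2\frac{M^3\tau}{4n}.$$

Integrate over $u$, multiply by $n^{4/3}$, and let $n\to\infty$ and then $\delta\downarrow0$. The resulting bound is finite because $\int_0^1w^{-2/3}<\infty$. ∎
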